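# When other clusters replace the oracle: an all-or-nothing law for the two-level compound decision problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate bounded normal means that come in $k$ clusters of size $m$, and compete with the best rule that respects the symmetries of this design. The minimax regret has a sharp transition at $\log k=H_m:=(\log m)^2/(4\log\log m)$. Below it, the regret per cluster is $(\frac12+o(1))(\log m/\log\log m)^2$, as for a single cluster: the other clusters do not improve even the constant. Above it, the regret per cluster is $e^{H_m}k^{-1+o(1)}$, and the nonparametric maximum likelihood estimator (NPMLE) over exchangeable priors attains it. The same law holds in the hierarchical empirical Bayes model. Over all ways of dividing $n$ observations into clusters, the largest minimax regret per observation is $\exp\{-(1+o(1))\sqrt{2\log n\log\log n}\}$.

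*Key words:* Compound decision, Empirical Bayes, Hierarchical model, Minimax regret, Nonparametric maximum likelihood, Oracle.

## 1. Introduction

Let $\theta=(\theta_{aj})$ be an unobserved $k\times m$ array with entries in $[-c,c]$, where $c>0$ is fixed and known. We observe independent $Y_{aj}\sim N(\theta_{aj},1)$. The rows are the *clusters*, $n=km$, and a rule $\delta$ has total risk $R(\theta,\delta)=E\|\delta(Y)-\theta\|^2$.

In the compound decision (CD) problem $\theta$ is fixed. Let $\Gamma$ be the group generated by permuting the rows and by permuting the entries of any one row, and put
$$R^*(\theta)=\min_\delta\max_{\gamma\in\Gamma}R(\gamma\theta,\delta),\qquad T_{CD}(k,m)=\inf_\delta\sup_\theta\{R(\theta,\delta)-R^*(\theta)\}.$$
The value $R^*(\theta)$ is the Bayes risk when the mean is $\tilde\theta=\gamma\theta$, with $\gamma$ uniform on $\Gamma$; cf. Greenshtein and Ritov (2009) and Weinstein (2021). We call $\delta^*=E(\tilde\theta\mid Y)$ the *permutation oracle*. An equivariant rule $\delta$ has constant risk on the orbit of $\theta$, so under this prior
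$$R(\theta,\delta)-R^*(\theta)=E\|\delta(Y)-\delta^*(Y)\|^2\ge0.\tag{1.1}$$

In the empirical Bayes (EB) problem, distributions $G_1,\dots,G_k$ on $[-c,c]$ are drawn independently from an unknown hyperprior $\Lambda$, and row $a$ is a sample from $G_a$. Let $T_{EB}(k,m)$ be the minimax excess of the total risk over the Bayes risk of $\Lambda$. The Bayes rule is equivariant, so (1.1) gives $T_{EB}\le T_{CD}$.

Ritov (2023) objects that the customary oracle, who must apply one function to every coordinate, does not bound what a statistician can do. A permutation oracle does give a bound, but possibly an unattainable one. His Example 3.1 separates the two oracles by means of many distant clusters. Once the known centres are subtracted and the offsets are taken to be bounded, that example has the form above. It leaves open what the efficient procedure is, and whether other clusters can supply what the oracle knows.

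With one level the picture is clear. The total risks of the two oracles differ by $O(1)$; see Liang and Han (2025), following Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024). The order of $T_{EB}(1,m)$ is $(\log m/\log\log m)^2$, by Polyanskiy and Wu (2021) and Chen and Wu (2026).

With two levels, one can regard a row as a single observation in $\mathbb R^m$. The bounds of Saha and Guntuboyina (2020) then carry a factor $(\log k)^m$, and are void until $k$ is exponential in $m$. Nguyen (2016) shows gains from pooling in a hierarchical Dirichlet model, and Wu, Weinstein and Blei (2025) develop EB methods for general symmetries. We know of no earlier determination of the minimax regret when both $k$ and $m$ grow.

Write
$$K_m=\frac{\log m}{\log\log m},\qquad H_m=\frac{(\log m)^2}{4\log\log m},\qquad \Psi_k=\sqrt{\frac{\log k}{\log\log k}},$$
where arguments below 16 are replaced by 16. Our main result, Theorem 4.1, is that in both problems, for every $\eta>0$ and as $m\to\infty$,
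$$\frac{T(k,m)}k=\begin{cases}(\frac12+o(1))K_m^2,&\log k\le(1-\eta)H_m,\\[2pt] e^{H_m}k^{-1+o(1)},&\log k\ge H_m.\end{cases}$$
Thus, as $\log k/H_m$ crosses 1, the regret per cluster falls from its single-cluster value to less than any power of $1/m$.

Roughly, $e^{H_m}$ is the number of priors that $m$ observations can tell apart. This count alone does not give the upper bound. Above the threshold the law of a row must be learned to accuracy polynomial in $1/k$. At that accuracy a shuffled row cannot be treated as an i.i.d. sample, and the number of distinguishable priors far exceeds $k$.

The argument has three parts. (i) We show that all exchangeable normal mixtures lie close to one linear space of dimension $e^{H_m}k^{o(1)}$. (ii) We deduce that the NPMLE mimics the permutation oracle. (iii) We prove matching lower bounds by letting Nature vary the signal strength.

Constants $A,C$ may change from line to line and depend only on $c$ and $\eta$. The letter $Z$ denotes standard normal noise.

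## 2. Maximum likelihood estimator for exchangeable clusters

Let $\varphi$ be the standard normal density. A randomly shuffled row $\xi\in[-c,c]^m$ produces the density
$$p_\xi(y)=\frac1{m!}\sum_\pi\prod_{j=1}^m\varphi(y_j-\xi_{\pi(j)}).$$
Let $\mathcal P$ be the set of all mixtures of the $p_\xi$. For $p\in\mathcal P$ the posterior mean is given by Tweedie's formula, $\delta_p(y)=y+\nabla p(y)/p(y)\in[-c,c]^m$. The NPMLE and its decision are
$$\hat p\in\arg\max_{p\in\mathcal P}\prod_{a=1}^kp(Y_a),\qquad \hat\delta=\big(\delta_{\hat p}(Y_1),\dots,\delta_{\hat p}(Y_k)\big).$$
A maximizer exists by compactness. We choose it as a measurable function of the $\Gamma$-orbit of $Y$, which makes $\hat\delta$ equivariant.

We need some one-dimensional notation. Let $h_r$ be the orthonormal Hermite polynomials, and let $b=\sqrt{1+c^2}$. For $|u|\le c$,
$$Eh_r(u+Z)=\frac{u^r}{\sqrt{r!}},\qquad Eh_r(u+Z)^2=\sum_{j=0}^r\binom rj\frac{u^{2j}}{j!}\le b^{2r}.\tag{2.1}$$
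For a distribution $G$ on $[-c,c]$ with moments $\mu_r(G)$, let $f_G=\int\varphi(\cdot-u)\,dG(u)$. In $L_2(f_G)$ put $g_r=h_r\varphi/f_G$ and $a_u=\varphi(\cdot-u)/f_G$. Jensen's inequality gives $\varphi^2/f_G\le e^{c^2}\varphi(\cdot+\mu_1(G))$. Hence
$$\|g_r\|\le Cb^r,\qquad a_u=1+\sum_{r\ge1}\frac{u^r-\mu_r(G)}{\sqrt{r!}}\,g_r.\tag{2.2}$$
The functions $g_1,g_2,\dots$ are orthogonal to $e_0=1$. Let $e_1,e_2,\dots$ be their Gram–Schmidt orthonormalization.

A *partition* is an integer sequence $\lambda_1\ge\dots\ge\lambda_m\ge0$. Given $\alpha>0$, let $w_r=((r+1)!)^\alpha$ and $w_\lambda=\prod_iw_{\lambda_i}$. For $0<s\le1/2$ and every $m$,
$$\log\sum_\lambda w_\lambda^{-s/\alpha}\le-\sum_{r\ge1}\log\big(1-((r+1)!)^{-s}\big)\le\frac{C}{s\log(1/s)}.\tag{2.3}$$
Indeed, each term with $r\le s^{-1/2}$ is at most $\log(C/s)$. For the others, use $\log(r+1)!\ge\frac r4\log(1/s)$ and $-\sum_r\log(1-e^{-xr})\le\pi^2/(6x)$.

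**Proposition 2.1.** *For every $\eta>0$ there are $\alpha\in(0,1/4]$ and $C$ such that the following holds for all $m$. There are $N\le Ce^{(1+\eta)H_m}$ and functions $\psi_{\nu\lambda}$ on $\mathbb R^m$, with $\int|\psi_{\nu\lambda}|\le1$, such that every $p\in\mathcal P$ has an expansion in $L_1$*
$$p=\sum_{\nu=1}^N\sum_\lambda\beta_{\nu\lambda}\psi_{\nu\lambda},\qquad|\beta_{\nu\lambda}|\le C/w_\lambda.$$

*Proof.* **A spectral gap that survives weighting.** Fix $G$ and define a diagonal operator by $We_r=w_re_r$. Since $g_r$ is in the span of $e_1,\dots,e_r$, we have $\|Wg_r-g_r\|\le(w_r-1)\|g_r\|$. By (2.2),
$$Wa_u=\sum_{r\ge0}u^rz_r,\qquad\|z_r\|\le Cb^rw_r/\sqrt{r!},$$
and $\sup_{|u|\le c}\|Wa_u-a_u\|\to0$ as $\alpha\to0$, uniformly in $G$. For any $G'$ on $[-c,c]$, define
$$M(G')=\int Wa_u\otimes Wa_u\,dG'(u)=\sum_{r,s\ge0}\mu_{r+s}(G')\,z_r\otimes z_s.$$
Its trace is at most $C$, and $\langle M(G')e_0,e_0\rangle=1$. Also $M(G)e_0=e_0$.

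Let $h\perp e_0$ have norm one. Then $V=\int\langle a_u,h\rangle^2dG(u)$ is the variance of $Eh(u+Z)$ under $u\sim G$. By Cauchy–Schwarz,
$$\{Eh(u'+Z)-Eh(u+Z)\}^2\le e^{4c^2}\operatorname{var}h(u+Z).$$
Integrating over $u$ and $u'$ gives $V\le e^{4c^2}(1-V)$. So there is $\rho=\rho(c)\in(0,1/2)$ such that, for all small $\alpha$, $\langle M(G)h,h\rangle\le1-2\rho$.

Since $w_rw_s\le w_{r+s}$ and $(r+s)!\le2^{r+s}r!s!$,
$$\|M(G')-M(G)\|\le d(G,G'):=C\sum_{j\ge1}\frac{(3b)^jw_j}{\sqrt{j!}}\,|\mu_j(G')-\mu_j(G)|.$$
Suppose $d(G,G')\le\rho/\sqrt m$. At a unit vector whose component orthogonal to $e_0$ has length $t$, the quadratic form of $M(G')$ is at most $1+2\rho t/\sqrt m-\rho t^2\le1+1/m$. On $e_0^\perp$ it is at most $1-\rho$. The eigenvalues $\kappa_0\ge\kappa_1\ge\cdots$ of $M(G')$ therefore satisfy
$$1\le\kappa_0\le1+1/m,\qquad\kappa_1\le1-\rho,\qquad\sum_i\kappa_i\le C.\tag{2.4}$$

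**A permanent bound.** Suppose further that $G'$ is the empirical distribution of $\xi$. Then $p_\xi/f_G^{\otimes m}=\operatorname{Sym}(a_{\xi_1}\otimes\dots\otimes a_{\xi_m})$, where Sym averages over permutations. Expand this as $\sum_\lambda\beta_\lambda E_\lambda$. Here the orthonormal functions $E_\lambda$ are the normalized symmetrizations of $e_{\lambda_1}\otimes\dots\otimes e_{\lambda_m}$. We have
$$\sum_\lambda w_\lambda^2\beta_\lambda^2=\Big\|\operatorname{Sym}\bigotimes_jWa_{\xi_j}\Big\|^2=\frac1{m!}\operatorname{per}\big(\langle Wa_{\xi_i},Wa_{\xi_j}\rangle\big)_{i,j}.$$
We bound the permanent by the method that Han and Niles-Weed (2024) use for $W=I$ and $G'=G$. Let $\zeta$ be a standard complex Gaussian vector in the span of the $Wa_{\xi_j}$. By Wick's formula, the arithmetic–geometric mean inequality and (2.4), the last expression equals
$$\frac1{m!}E\prod_j|\langle Wa_{\xi_j},\zeta\rangle|^2\le\frac1{m!}E\Big(\sum_i\kappa_i|\zeta_i|^2\Big)^m=\sum_{l_0+l_1+\dots=m}\prod_i\kappa_i^{l_i}\le\kappa_0^m\prod_{i\ge1}\frac1{1-\kappa_i}\le C.$$
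Thus $p_\xi=\sum_\lambda\beta_\lambda\psi_\lambda$ with $|\beta_\lambda|\le C/w_\lambda$. The functions $\psi_\lambda=E_\lambda f_G^{\otimes m}$ depend only on $G$, and $\int|\psi_\lambda|\le1$.

**The number of reference priors.** We cover all priors by $d$-balls of radius $\rho/\sqrt m$. The $j$th term of $d$ is at most $C^j(j!)^{-(1/2-\alpha)}$. So the terms beyond some $J\sim K_m/(1-2\alpha)$ sum to less than half the radius. Quantizing the first $J$ moments gives a cover with
$$\log N\le\sum_{j\le J}\log\big(1+C^jJ\sqrt m\,(j!)^{-(1/2-\alpha)}\big)=(1+o(1))\frac{J\log m}4=\frac{1+o(1)}{1-2\alpha}H_m.$$
Take $\alpha$ small, assign each $\xi$ to the first ball that contains its empirical distribution, and integrate the expansions over $\xi$. The series converge absolutely by (2.3). ∎

**Corollary 2.2.** *We have $\int\sup_{p\in\mathcal P}p\le CN$. Moreover, $\mathcal P$ can be divided into $M$ classes, with $\log M\le Ne^{C\Psi_{nN}}$, so that the pointwise supremum $\overline p$ and infimum $\underline p$ of each class satisfy $\int(\overline p-\underline p)\le1/n$.*

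*Proof.* The densities are continuous, so suprema and infima may be taken over countable subfamilies. The first claim then follows from (2.3).

For the second, fix an expansion of each $p$, and round $\beta_{\nu\lambda}$ toward zero to a multiple of $\varepsilon w_\lambda^{-1/2}$. Densities with the same rounded coefficients differ almost everywhere by at most $2\varepsilon\sum w_\lambda^{-1/2}|\psi_{\nu\lambda}|$. For $\varepsilon=1/(CnN)$, this has integral at most $1/n$.

Each rounded coefficient takes at most $C/\varepsilon$ values, and vanishes unless $\alpha^{-1}\log w_\lambda\le x:=C\log(16nN)$. By (2.3) with $s=(x\log x)^{-1/2}$, the number of such partitions is at most
$$e^{sx}\sum_\lambda w_\lambda^{-s/\alpha}\le e^{C\sqrt{x/\log x}}.$$
The bound on $\log M$ follows. ∎

Fix $\theta$ and let $p_0=k^{-1}\sum_ap_{\theta_a}$. The rule $\delta^0$ with rows $\delta_{p_0}(Y_a)=E(\tilde\theta_a\mid Y_a)$ belongs to an oracle who looks at one cluster at a time. We first compare the NPMLE with this rule. The likelihood argument follows Zhang (2009) and Jiang and Zhang (2009).

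**Proposition 2.3.** *With $J=\lceil\log n\rceil+2$, we have $E\|\hat\delta-\delta^0\|^2\le CmJ^5(1+\log M)$.*

*Proof.* Fix a class, and take suprema over its members:
$$\ell(y)=\sup\|\delta_p(y)-\delta_{p_0}(y)\|^2,\qquad V=\sup\frac{|p-p_0|}{p+p_0},\qquad D^2=\int\big(\sqrt{\overline p}-\sqrt{p_0}\big)^2.$$
Then $\ell\le4c^2m$. Since $V^2p_0\le2\sup(\sqrt p-\sqrt{p_0})^2$, we also have $\int V^2p_0\le4(D^2+1/n)$. We claim that
$$\int\ell\,p_0\le CmJ^5(D^2+1/n).\tag{2.5}$$

Let $y^{j,t}$ be $y$ with $t$ added to coordinate $j$. As functions of $t$, the ratios of $p$ and $p_0$ to $\varphi^{\otimes m}$ at $y^{j,t}$ are Laplace transforms $F,F_0$ of positive measures on $[-c,c]$. Therefore $v=(F-F_0)/(F+F_0)$ is analytic on $|\operatorname{Im}t|\le1/c$ and bounded there by $1/\cos1<2$. Differentiation gives $v'(0)=\frac12(1-v(0)^2)(\delta_p-\delta_{p_0})_j(y)$. Hence
$$|(\delta_p-\delta_{p_0})_j(y)|\le2|v'(0)|+2c|v(0)|.$$

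Interpolate $v$ at the points $l\Delta$, $|l|\le J$, where $\Delta=1/(cJ^2)$, and differentiate at zero. The weight of $v(0)$ is zero, and that of $v(l\Delta)$ has modulus
$$\frac{(J!)^2}{|l|\Delta\,(J-l)!\,(J+l)!}\le\frac1{|l|\Delta}.$$
By Cauchy's estimate, the error is at most $2c^{2J+1}(J!)^2\Delta^{2J}\le2c4^{-J}$. Consequently,
$$\ell(y)\le CJ^4\sum_{j=1}^m\sum_{|l|\le J}V(y^{j,l\Delta})^2+Cm/n.$$
For $|t|\le1/(cJ)$ we have $p_0(y^{j,-t})\le Cp_0(y)$ on $|y_j|\le J$, and the shifted density puts mass at most $Ce^{-J}$ on $|y_j|>J$. As $V\le1$, integration proves (2.5).

Now take $s=1/(C'mJ^5)$ with $C'$ large. Using $e^{s\ell}\le1+2s\ell$ and $\sqrt{\overline pp_0}\le2p_0+(\sqrt{\overline p}-\sqrt{p_0})^2$, we obtain
$$\int\sqrt{\overline pp_0}\,e^{s\ell}\le1+\frac1{2n}-\frac{D^2}2+CsmJ^5\Big(D^2+\frac1n\Big)\le1+\frac1n.$$
The variable $\|\hat\delta-\delta^0\|^2$ is $\Gamma$-invariant, so we may take the rows independent with $Y_a\sim p_{\theta_a}$. The class of $\hat p$ satisfies $\prod_a(\overline p/p_0)(Y_a)\ge1$. By the arithmetic–geometric mean inequality,
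$$Ee^{s\|\hat\delta-\delta^0\|^2}\le\sum_{\text{classes}}\prod_a\int\sqrt{\overline p/p_0}\;e^{s\ell}p_{\theta_a}\le M(1+1/n)^k\le eM.$$
Jensen's inequality finishes the proof. ∎

## 3. The maximum likelihood estimator and the permutation oracle

Ritov's objection applies to $\delta^0$, since the statistician may use the other rows and this oracle may not. We now bound the cost of that restriction. The device of splitting the noise into two halves is taken from Han, Niles-Weed, Shen and Wu (2025).

**Lemma 3.1.** *For every $\eta>0$, $\;E\|\delta^0-\delta^*\|^2\le Cm\,e^{(1+\eta)H_m}(1+\log k)$.*

*Proof.* Write $X=\tilde\theta+Z'/\sqrt2$ and $Y=X+Z''/\sqrt2$. Given $(\tilde\theta,Y)$, the array $X$ is normal with mean $(\tilde\theta+Y)/2$ and covariance $I/4$. Thus
$$E(X_a\mid Y)-E(X_a\mid Y_a)=\tfrac12(\delta^*_a-\delta^0_a).$$
Given $Y_a$, every unit projection of $X_a$ is sub-Gaussian with variance proxy $(1+c^2m)/4$. The variational formula for the Kullback–Leibler divergence gives
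$$\|\delta_a^*-\delta_a^0\|^2\le2(1+c^2m)\operatorname{KL}(P_{X_a|Y}\,\|\,P_{X_a|Y_a}).$$
Divergence from a product measure is superadditive. Together with the chain rule, this bounds the expected sum of these divergences by
$$\operatorname{KL}\Big(P_{XY}\Big\|\bigotimes_aP_{X_aY_a}\Big)=\operatorname{KL}\Big(P_X\Big\|\bigotimes_aP_{X_a}\Big)=\sum_aI(X_a;X_1,\dots,X_{a-1}).$$

Let $q_i$ be the density of the shuffled row $\theta_i$ with noise variance $1/2$, and let $\bar q$ be the average of the $q_i$. The $a$th information can only increase if we replace $X_1,\dots,X_{a-1}$ by the indices of the rows that generated them. Given these indices, the density of $X_a$ is the average of $k-a+1$ of the $q_i$, sampled without replacement. Bounding KL by $\chi^2$, the information is at most
$$\frac1{k-a+1}\int\frac{k^{-1}\sum_iq_i^2}{\bar q}\le\frac1{k-a+1}\int\max_iq_i.$$
Rescale by $\sqrt2$, apply Corollary 2.2 with $\sqrt2c$ in place of $c$, and sum over $a$. ∎

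Combine (1.1), Proposition 2.3 and Lemma 3.1, using $\eta/2$ for $\eta$. Since $\Psi_{nN}\le C(\Psi_k+\sqrt{H_m})$ and $\log m=o(H_m)$, we arrive at:

**Theorem 3.2.** *For every $\eta>0$ there is $C$ such that, for all $k$, $m$ and $\theta\in[-c,c]^{k\times m}$,*
$$R(\theta,\hat\delta)-R^*(\theta)\le\exp\{(1+\eta)H_m+C\Psi_k\}.$$

**Example 3.1.** Suppose all rows hold the same values in different orders. Then $\delta^*$ knows the unordered values in every cluster, as does the permutation oracle of Ritov's example. For $m=2$ and rows $\pm(c,-c)$, it infers the sign of a row from two observations, while the coordinatewise oracle uses one. So $\hat\delta$ beats the coordinatewise oracle by a multiple of $n$. Theorem 3.2 shows that $\hat\delta$ keeps up with $\delta^*$, to within $o(1)$ per cluster, even when $m$ grows faster than every power of $\log k$, provided $\log k\ge(1+\eta)H_m$.

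When there are few clusters, we treat them separately. Telling the oracle the order of the rows can only lower his risk, so $T_{CD}(k,m)\le kT_{CD}(1,m)$. Appendix A proves the following by maximizing the likelihood over a Hermite sieve.

**Proposition 3.3.** $T_{CD}(1,m)\le(\frac12+o(1))K_m^2$.

## 4. Asymptotic efficiency on the two sides of the threshold

**Theorem 4.1.** *Let $T$ be either $T_{CD}$ or $T_{EB}$, and let $m\to\infty$.*

*(i) For every $\eta\in(0,1)$, uniformly in $1\le k\le e^{(1-\eta)H_m}$,*
$$T(k,m)=(\tfrac12+o(1))\,kK_m^2=(1+o(1))\,kT(1,m).$$

*(ii) Uniformly in $k\ge e^{H_m}$,*
$$\log T(k,m)=H_m+o(\log k).$$

*(iii) If $k\ge e^{H_m}$ and $m\ge\Psi_k$, then $\log T(k,m)$ lies between two positive constant multiples of $H_m+\Psi_k$.*

*The NPMLE decision attains (ii) and (iii).*

All the upper bounds were given in Section 3. It remains to bound $T_{EB}$ from below.

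**The game.** Nature draws a hyperprior $\Lambda$ from a law known to the statistician, and then draws $\theta$. For $t\in(0,1]$ let $Y^t=\sqrt t\,\theta+Z$, and let $\mathcal I(t)=I(\Lambda;Y^t)$. Shrinking all the means by $\sqrt t$ is also a legal strategy for Nature. This turns information into regret, in the spirit of Verdú (2010).

**Lemma 4.2.** *For $0<t<1$,*
$$\mathcal I(1)-\mathcal I(t)\le\tfrac12T_{EB}\log(1/t).$$
*In particular, $T_{EB}\log n\ge2\mathcal I(1)-c^2$.*

*Proof.* Guo, Shamai and Verdú (2005) prove that, for any square integrable $\theta$,
$$I(\theta;Y^t)=\frac12\int_0^tE\|\theta-E(\theta\mid Y^s)\|^2\,ds.$$
Apply this with and without conditioning on $\Lambda$, and use $\mathcal I(t)=I(\theta;Y^t)-I(\theta;Y^t\mid\Lambda)$. The difference of the two integrands, multiplied by $s$, is the smallest average regret for estimating $\sqrt s\,\theta$. It is therefore at most $T_{EB}$. For the last claim take $t=1/n$ and use $\mathcal I(t)\le tnc^2/2$. ∎

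Nature will use the following priors. Let $P_r$ be the Legendre polynomials, so that $|P_r|\le1$ on $[-1,1]$. For $x\in[-1/K,1/K]^K$, let $G_x$ have density
$$\frac1{2c}\Big(1+\sum_{r=1}^Kx_rP_r(u/c)\Big),\qquad|u|\le c.$$
The $G_x$-mean of $(2r+1)P_r(u/c)$ is $x_r$. In this polynomial replace each $u^s$ by $t^{-s/2}\sqrt{s!}\,h_s(y)$, and call the result $X_r^t(y)$. The coefficients of $P_r$ are at most exponential in $r$. So by (2.1), for $u\sim G_x$ and some $A\ge1$,
$$EX_r^t(\sqrt t\,u+Z)=x_r,\qquad EX_r^t(\sqrt t\,u+Z)^2\le(A/t)^rr!.\tag{4.1}$$

*Proof of Theorem 4.1(i).* Let $K=\lfloor K_m\rfloor$ and
$$S=\frac12\sum_{r=1}^K\log\frac m{r!}=(1+o(1))H_m.$$
Note that $\log m=o(K^2)$ and $K^2=o(H_m)$. Fix $t\in(0,1)$ and let $m$ be large. The constants $A,C$ below do not depend on $t$.

**One cluster.** Let $x$ be uniform on its cube, and let $i(t)$ be the information about $x$ in one row of $Y^t$ generated from $G_x$. The row average $\hat x_r$ of $X_r^t$ has mean squared error at most $\sigma_r^2=(A/t)^rr!/m$. Apply this at signal strength 1. Since the normal law has maximal entropy for its variance,
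$$i(1)\ge\sum_{r=1}^K\Big\{\log\frac2K-\frac12\log\frac{2\pi eA^rr!}m\Big\}\ge S-CK^2.\tag{4.2}$$

For an upper bound, let $f_x^t$ be the density of one observation. The moment $\mu_r(G_x)$ involves only the $x_s$ with $s\le r$, each with a coefficient of modulus at most $c^r$. Hence (2.2) gives
$$\chi^2(f_x^t\,\|\,f_{x'}^t)^{1/2}\le C\sum_s|x_s-x_s'|\sum_{r\ge s}\frac{(bc\sqrt t)^r}{\sqrt{r!}}\le\sum_s|x_s-x_s'|\sqrt{\frac{(At)^s}{s!}}.$$
For large $m$ we have $mt^s/s!\ge1$ for all $s\le K$, because $K^{-1}\log(m/K!)\to\infty$. So we can cut the $s$th side of the cube into at most $3\sqrt{m(At)^s/s!}$ intervals in such a way that $\chi^2\le1/m$ within each box. Given the box, the row carries information at most 1. Thus
$$i(t)\le1+\log(\text{number of boxes})\le S-\tfrac14K^2\log(1/t)+CK^2.\tag{4.3}$$

**Many clusters.** Nature uses a random code, as in channel resolvability (Han and Verdú, 1993). She draws a list $\mathcal L$ of $B=km$ independent uniform points of the cube, and takes $\Lambda$ uniform on the corresponding priors. Let $U=(U_1,\dots,U_k)$ be the positions in the list selected by the clusters. For $s\in\{t,1\}$,
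$$\mathcal I(s)=I(\mathcal L,U;Y^s)-I(U;Y^s\mid\mathcal L).$$
The rows are conditionally independent, so the first term is at most $k\,i(s)$. It is also at least $I(\mathcal L;Y^s\mid U)\ge k(1-1/m)\,i(s)$. To see this, keep one row for each distinct position; the expected number of these is at least $k(1-k/B)$. The second term is at most $k\log B$. In particular,
$$\mathcal I(1)\ge k\{(1-1/m)\,i(1)-\log B\}.\tag{4.4}$$

Someone who knows the list can recover $U_a$ even at strength $t$. By Chebyshev's inequality, the box $\{x:|x_r-\hat x_r|\le K\sigma_r\text{ for all }r\}$ contains the true point with probability at least $1-1/K$. Any other point of the list falls in it with probability at most $\prod_rK^2\sigma_r=e^{-(1+o(1))H_m}$. Since $\log B\le(1-\eta+o(1))H_m$, the error probability is at most $2/K$. Fano's inequality gives
$$\mathcal I(t)\le k\{i(t)-(1-2/K)\log B+\log2\}.\tag{4.5}$$

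Subtract (4.5) from (4.4) and insert (4.2) and (4.3). The leading terms $S$ and $\log B$ cancel, leaving
$$\mathcal I(1)-\mathcal I(t)\ge kK^2\{\tfrac14\log(1/t)-C\}.$$
By Lemma 4.2, $T_{EB}\ge kK^2\{\frac12-2C/\log(1/t)\}$. Let $m\to\infty$, and then $t\to0$. ∎

*Proof of Theorem 4.1(ii).* Fix $\eta\in(0,1)$ and use the list built for $k_0=\lfloor e^{(1-\eta)H_m}\rfloor$ clusters. Additional rows can only increase the information, so (4.2) and (4.4) give $\mathcal I(1)\ge k_0$ for large $m$. As $\log n\le2\log k$, Lemma 4.2 yields
$$\log T_{EB}\ge(1-\eta)H_m-\log\log k-C.\tag{4.6}$$
Since $H_m\le\log k$ and $\eta$ is arbitrary, this and Theorem 3.2 prove (ii). ∎

*Proof of Theorem 4.1(iii).* Now let $K=\lfloor c_1\Psi_k\rfloor\le m$, where $c_1$ is a small constant. Nature draws a uniform subset $\mathcal S\subset\{-1,1\}^K$ of size $2^{K-1}$, and takes $\Lambda$ uniform on $\{G_{\omega/K}:\omega\in\mathcal S\}$. For $\omega\in\{-1,1\}^K$, consider
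$$Q_\omega(Y_a)=\prod_{r=1}^K\frac{1+\omega_rKX_r^1(Y_{ar})}2.$$
By (4.1), its mean given $\mathcal S$ is $2^{1-K}\mathbf 1(\omega\in\mathcal S)$, and its second moment is at most $e^{CK^2\log K}\le\sqrt k$. Averaging over the rows and thresholding at $2^{-K}$ recovers $\mathcal S$ with error probability at most $8^K/\sqrt k\to0$.

Fano's inequality gives $\mathcal I(1)\ge2^K/C$. By Lemma 4.2, $\log T_{EB}\ge\Psi_k/C$. Combine this with (4.6) and $\log\log k=o(\Psi_k)$. ∎

**Remark 4.1.** Part (iii) shows that the factor $k^{o(1)}$ cannot be replaced by a fixed power of $\log k$. We have not determined the best constant in front of $\Psi_k$, or the profile of the regret inside the window $\log k\sim H_m$. We make no claim about the cost of computing $\hat p$.

The clusters need not have equal sizes. For any division of $n$ coordinates into clusters, let $\Gamma$ consist of the permutations that map clusters onto clusters, and define the minimax CD regret as before. Let $\overline T_n$ be its maximum over all divisions.

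**Corollary 4.3.** $\overline T_n/n=\exp\{-(1+o(1))\sqrt{2\log n\log\log n}\}$.

*Proof.* Fix a small $\varepsilon>0$ and let $m_\pm=\lceil\exp\{(1\pm\varepsilon)\sqrt{2\log n\log\log n}\}\rceil$. Then $H_{m_\pm}\sim(1\pm\varepsilon)^2\log n$.

The oracle risk is additive over the different cluster sizes, so each size can be treated separately. By Proposition 3.3, the clusters of size at least $m_-$ contribute at most $Cn(\log n)^2/m_-$. By Theorem 3.2, each smaller size contributes at most $n^{1-\varepsilon}$ for large $n$, and there are $n^{o(1)}$ such sizes.

Conversely, take $k=\lfloor n/m_+\rfloor$ clusters of size $m_+$, and put any remaining coordinates in one cluster with zero means. That cluster supplies only independent noise. Theorem 4.1(i) applies and gives $\overline T_n\ge k$. Let $\varepsilon\to0$. ∎

## Appendix A. A single cluster

We prove Proposition 3.3. Fix $\varepsilon\in(0,1/2)$ and let $D=\lceil(1+\varepsilon)K_m\rceil$. Let $\hat q$ maximize $\sum_j\log q(Y_j)$ over the functions $q=\varphi\,(1+\sum_{r=1}^Dd_rh_r)$ that are positive at the observations. Let $\check\delta_j$ be $Y_j+\hat q'(Y_j)/\hat q(Y_j)$, truncated to $[-c,c]$. If there is no unique maximizer, put $\check\delta=0$. This rule is equivariant.

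Let $G$ be the empirical distribution of the means, $f=f_G$, and $\delta_G(y)=y+f'(y)/f(y)$. Lemma 3.1, applied to an $m\times1$ array, gives $E\sum_j(\delta_G(Y_j)-\delta_j^*)^2\le C\log m=o(D^2)$. By (1.1) and Minkowski's inequality, it suffices to show that, uniformly in $G$,
$$E\sum_j(\check\delta_j-\delta_G(Y_j))^2\le(\tfrac12+o(1))D^2,\tag{A.1}$$
and then to let $\varepsilon\to0$.

**Bounds on the basis.** Let $e=(e_1,\dots,e_D)^\top$ be the basis of Section 2 for this $G$. The candidates are $q=f\,(1+\tau+\beta^\top e)$ with $\beta\in\mathbb R^D$, where $\tau=-\sum_{r>D}\mu_r(G)g_r/\sqrt{r!}$.

The identity $\sqrt{r!}\,h_r(y)=E(y+iZ)^r$ gives $|h_r(y)|\le e^{r/2+|y|\sqrt r}$. We also have $h_r'=\sqrt r\,h_{r-1}$, $\varphi/f\le Ce^{c|y|}$ and $(\varphi/f)'=-\delta_G\varphi/f$.

Write $e_r=P\varphi/f$, where $\deg P\le D$. Cauchy–Schwarz and (2.1) give
$$\int P^2\varphi\le\Big(\int P^2f\Big)^{1/2}\le C^D\Big(\int P^2\varphi\Big)^{1/2}.$$
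The Hermite coefficients of $P$ are therefore at most $C^D$, and
$$\|e(y)\|+\|e'(y)\|\le C^De^{(\sqrt D+c)|y|}.$$
This bound is $m^{o(1)}$ on $|y|\le3\sqrt{\log m}$, and each of its fixed moments at $y=Y_j$ is $m^{o(1)}$. On the same interval,
$$|\tau|+|\tau'|\le m^{o(1)}\sum_{r>D}e^{-(1/2-o(1))r\log r}=m^{-(1+\varepsilon)/2+o(1)}.$$
We write $r_m$ for deterministic bounds of this last order.

**Linearization.** Let $\bar e=m^{-1}\sum_je(Y_j)$ and $\Sigma=\int e'e'^\top f$. The observations are independent with average density $f$. Hence $E\bar e=0$ and $m\operatorname{cov}(\bar e)\preceq I$.

By the Marcinkiewicz–Zygmund and Markov inequalities, and the normal tail bound, the following hold outside an event of probability $O(m^{-2})$:

- all $|Y_j|\le3\sqrt{\log m}$;
- the sample averages of $e$, $ee^\top$ and $e'e'^\top$ are within $m^{-1/2+\varepsilon/10}$ of $0$, $I$ and $\Sigma$, respectively.

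The exceptional event contributes $o(1)$ to (A.1). Off it, for $\|\beta\|\le2m^{-1/2+\varepsilon/10}$, the gradient of the average log-likelihood is
$$\frac1m\sum_j\frac{e(Y_j)}{1+\tau(Y_j)+\beta^\top e(Y_j)}=\bar e-\beta+O(r_m).$$
It points inward on a sphere of radius $O(r_m)$ around $\bar e$. The log-likelihood is strictly concave, so it has a unique maximizer $\hat\beta=\bar e+O(r_m)$. Before truncation, which only reduces the error,
$$\check\delta_j-\delta_G(Y_j)=\{\log(1+\tau+\hat\beta^\top e)\}'(Y_j)=\bar e^\top e'(Y_j)+O(r_m).$$
The Euclidean norm of these errors is at most $(m\,\bar e^\top\Sigma\bar e)^{1/2}+o(1)$. Moreover, $E\,m\,\bar e^\top\Sigma\bar e\le\operatorname{tr}\Sigma$.

**The trace.** We need a weighted Bernstein inequality, of the kind used by Chen and Wu (2026), with its leading constant. Let $\pi_r$ be the orthonormal polynomials, with positive leading coefficients, for the weight $\varphi^2/f$. Inner products and norms below refer to this weight. The span of $e_1,\dots,e_D$ lies in that of the functions $\pi_r\varphi/f$, $0\le r\le D$, which are orthonormal in $L_2(f)$. Hence
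$$\operatorname{tr}\Sigma\le\sum_{r=0}^D\|\pi_r'-\delta_G\pi_r\|^2.$$
The logarithmic derivative of the weight is $-y-\delta_G$. Integration by parts gives $\langle\pi_r',\pi_s\rangle=\langle(y+\delta_G)\pi_r,\pi_s\rangle$ for $s<r$. So, with $t_r=\langle y\pi_r,\pi_{r-1}\rangle>0$, we have $\|\pi_r'-t_r\pi_{r-1}\|\le c$.

Comparing leading coefficients shows that $\langle\pi_r',\pi_{r-1}\rangle=r/t_r$. Therefore $t_r\le r/t_r+c$, which implies $t_r\le\sqrt r+c$. It follows that
$$\operatorname{tr}\Sigma\le\sum_{r=0}^D(\sqrt r+3c)^2=\tfrac12D^2+O(D^{3/2}).$$
This proves (A.1). ∎
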